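# Efficient Semiparametric Regression for Explanatory Variables Subject to a Detection Limit

Claude

*Autonomous unpublished manuscript*

## Summary

Biomedical assays often cannot report concentrations below a detection limit (DL). When such a concentration is an explanatory variable, an auxiliary regression on surrogate variables allows the censored subjects to be used. If both regressions are semiparametric, existing theory gives asymptotic normality of a two-stage estimator, assuming that a truncated estimating equation is unbiased. It gives neither optimality nor a guaranteed gain over complete-case analysis. We derive the semiparametric efficiency bound for this model and construct a cross-fitted estimator that attains it, together with a consistent variance estimator that needs no resampling. The error distribution and the variance function are not modeled, and the tail of the error distribution need not be identified. The result covers the null hypothesis of no effect. The estimator is asymptotically at least as precise as optimally weighted complete-case analysis, and we characterize when it is strictly more precise.

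## 1 Introduction

Concentrations of metabolites, cytokines and environmental chemicals are frequently too small to be measured. A variable $x$ with DL $\delta$ is recorded only if $x>\delta$, and exposure studies may lose a third or more of their values in this way.

If $x$ is the response, this is censored regression, for which the efficiency bound and efficient estimators are known [16, 5]. If $x$ is explanatory, complete-case analysis is consistent, and the censored subjects generally add no information unless $x$ is modeled [15]. Many methods use a parametric model for $x$ [14]. Kong and Nan [11] used a linear model with unspecified errors, and Chen et al. [3] allowed several censored variables. Both retain a parametric distribution for the response. So do the efficient estimators recently developed for randomly censored explanatory variables [13, 7].

The closest work is that of Zhang et al. [19], who specify only the conditional mean of the response. For censored subjects they integrate this mean against a Kaplan–Meier estimate of the auxiliary error distribution, up to a fixed truncation point. Their Theorem 2 states that the resulting estimator is consistent and asymptotically normal. Three difficulties remain. Their Condition 1 assumes that the truncated equation has the true coefficient as its root, which the model does not imply. Their cross-fitted variance formula omits the variability of the auxiliary fit. Finally, the theorem does not say whether anything is gained, and their simulations with a parametric auxiliary model show that power can be lost.

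In this paper we strengthen that theorem to semiparametric efficiency and resolve these three difficulties. The main obstacle is that the error tail is in general unidentified, and it enters the response through an ill-posed integral equation. We choose the weights of the censored subjects so that errors in the fitted tail cancel. No convergence rate is needed for that fit.

Several ingredients are borrowed. Choosing weights to minimize variance plus imbalance is the idea of minimax linear estimation; see Hirshberg and Wager [8]. Bennett et al. [1] treat functionals of unidentified solutions of integral equations under range and rate conditions. We also use one-step estimation with sample splitting [17, 12, 4], pairwise differencing [9], and density fitting by minimal Fisher information [10].

Section 2 presents the model, the bound and the estimator. Section 3 compares the estimator with complete-case analysis, and Section 4 discusses limitations. Conditions and proofs are in the appendices.

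## 2 An Efficient Two-Component Approach

### 2.1 Model Setup

Consider $N$ independent and identically distributed subjects. Let $y$ be the response, $u$ the fully observed explanatory variables, and $z$ the surrogates, which may share coordinates with $u$. Put $w=(u,z)$ and $X=(1,x,u^\top)^\top$. The primary component is
$$E(y\mid x,w)=h=\mu(X^\top\beta),\qquad \beta=(\beta_0,\beta_1,\beta_2^\top)^\top,\tag{1}$$
where $\mu$ is a known inverse link. The auxiliary component is
$$x=T(t),\qquad t=\gamma^\top z+\epsilon,\qquad \epsilon\sim F\text{ independent of }w.\tag{2}$$
Here $T$ is known and decreasing, for example $T(t)=-t$ or $\exp(-t)$. The intercept is absorbed into the unknown $F$. Write $f,S,\lambda,\Lambda$ for its density, survival function, hazard and cumulative hazard. Let $\ell=\lambda'/\lambda$ and $\theta=(\beta^\top,\gamma^\top)^\top$.

Put $\nu=T^{-1}(\delta)$, $\Delta=1(t<\nu)$ and $t^*=\min(t,\nu)$. We observe $y$ and $W=(\Delta,t^*,w)$. The error is censored at $c=\nu-\gamma^\top z$. Let $G(e)=P(c\ge e)$ and $\bar c=\operatorname{ess\,sup}c$. As in [11, 19], $w$ is bounded, so $\bar c$ is finite.

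With $x=T(e+\gamma^\top z)$, define
$$H(e,w)=\mu(\beta_0+\beta_1x+\beta_2^\top u),\qquad K(e,w)=x\int_0^1\mu'(\beta_0+s\beta_1x+\beta_2^\top u)\,ds.$$
Thus $H=\mu(\beta_0+\beta_2^\top u)+\beta_1K$. Denote the tail average of a function $q$ by $\mathsf Aq(e)=\int_e^\infty q\,dF/S(e)$. Then (1) and (2) give
$$E(y\mid W)=g=\Delta h+(1-\Delta)m,\qquad m(w)=\mathsf AH(c,w).\tag{3}$$
Equations (2) and (3) are the two-component model for the observed data in [19]. Efficiency refers to this model throughout.

We treat two cases, and the analyst need not know which one holds.

- The tail is *hidden* if $f(\bar c)>0$.
- The tail is *visible* if $S(c_0)=0$ for some $c_0<\bar c$.

If $\{f>0\}$ is an interval and $P(\Delta=1)>0$, the only omitted case is that $\bar c$ equals its right endpoint. Normal errors always give a hidden tail.

Suppose the tail is hidden and $\beta_1\ne0$. Moving mass to the right within $(\bar c,\infty)$ changes $m$ but leaves the law of $W$ unchanged. Hence $m$ cannot be consistently estimated from the auxiliary regression alone. Even with $y$, the distribution $F$ may be unidentified. Let $\mathcal F_0$ be the set of $F^\circ$ such that
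$$F^\circ=F\text{ on }(-\infty,\bar c],\qquad \int H\,dF^\circ=\int H\,dF\ \text{ a.s.},\qquad \mathcal J(F^\circ)<\infty.$$
Here
$$\mathcal J(F)=\int f'^2/f\,de+\int L^4\,dF,$$
and $L$ is the known envelope in Web Appendix A. For the identity link with $T(t)=-t$, one may take $L(e)=1+|e|$. The set $\mathcal F_0$ is convex, and all its members are compatible with the same observed-data law.

### 2.2 Inference

A dot denotes the gradient in $\theta$, with $x$ held fixed in $\dot h$ and $e$ held fixed in $\dot H$ and $\dot K$. Let $Z=(0^\top,z^\top)^\top$ have the dimension of $\theta$. Define
$$\bar Z(e)=E(Z\mid c\ge e),\qquad v=\operatorname{Var}(y\mid W),\qquad \sigma^2(w)=S(c)\,v(0,\nu,w),$$
$$d(w)=\int_c^\infty\dot H\,dF+\{H(c,w)-m\}f(c)Z,\qquad r(e,w)=1(c<e)(K-\mathsf AK)(e,w).\tag{4}$$
Thus $d=S(c)\dot m$. Ratios with denominator $\sigma=0$ are set to zero. We use the martingale integral
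$$\int\varphi\,dM=\Delta\varphi(\epsilon)-\int_{-\infty}^{\epsilon\wedge c}\varphi\,d\Lambda .$$

The censored responses enter through estimating functions
$$\Psi(b,\alpha)=b(w)(1-\Delta)(y-m)+\int\alpha(e)\,dM .$$
Let $\mathcal H$ be the Hilbert space of pairs $(b,\alpha)$ with squared norm
$$E\,\Psi(b,\alpha)^2=E(b^2\sigma^2)+\int\alpha^2G\,dF.$$
For a hidden tail, let $\mathcal N\subset L_2(P_w)$ be the closed span of $K(e,\cdot)-K(e',\cdot)$ over $e,e'\ge\bar c$, where $P_w$ is the law of $w$. For a visible tail, let $\mathcal N=\{0\}$. Let $\mathcal B\subset\mathcal H$ consist of the pairs satisfying
$$G(e)\alpha(e)+\beta_1E\{b\,r(e,w)\}=0\ \text{ for $F$-a.e. }e<\bar c,\qquad E(bk)=0\ \text{ for all }k\in\mathcal N.\tag{5}$$
The first restriction cancels the effect of estimating $F$ below $\bar c$. The second removes the effect of the tail.

Let $(b_*,\alpha_*)$ be the coordinatewise projection of $\mathbf d=(d/\sigma^2,-\bar Z\ell)$ onto $\mathcal B$. Put
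$$\psi=\frac{\Delta\dot h\,(y-h)}{v}-\int(Z-\bar Z)\ell\,dM+\Psi(b_*,\alpha_*),\qquad I=E(\psi\psi^\top).\tag{6}$$
The three terms are uncorrelated. The first is the optimal complete-case estimating function [2]. The second is the efficient score of censored linear regression [16]. The third is the contribution of the censored responses.

**Theorem 1.** *Under Conditions 1–5 of Web Appendix A, $\psi$ is the same for every member of $\mathcal F_0$, and $I$ is nonsingular. The efficient influence function for $\theta$ is $I^{-1}\psi$. The limit law of every regular estimator is the convolution of $N(0,I^{-1})$ with another distribution.*

To construct the estimator, split the sample into halves of size $n$, dropping one subject if $N$ is odd. Let $\mathbb P_n'$ and $\mathbb P_n$ denote averages over the first and second halves, and put $\rho_n=1/\log n$. A tilde indicates substitution of the pilot estimates, which come from the first half.

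**Step 1 (coefficients).** Let $e_j(\gamma)=t_j^*-\gamma^\top z_j$ and $c_j(\gamma)=\nu-\gamma^\top z_j$. Take $\tilde\beta$ and $\tilde\gamma$ to be the roots of smallest norm of
$$\sum_j\Delta_jX_j\{y_j-\mu(X_j^\top\beta)\}=0,\qquad \sum_{j,k}(z_j-z_k)\{e_j(\gamma)\wedge c_k(\gamma)-e_k(\gamma)\wedge c_j(\gamma)\}=0.\tag{7}$$

**Step 2 (error distribution).** Write $\tilde e=t^*-\tilde\gamma^\top z$, and define
$$\mathcal D_n(Q)=\sup_e\big|\mathbb P_n'1(\tilde c>e)\{1(\tilde e\le e)-Q(e)\}\big|+\sup_{|\zeta|\le1}\Big|\mathbb P_n'\exp(\zeta^\top w)\Big\{y-\int\tilde H\,dQ\Big\}\Big|.$$
Let $\check F$ minimize the convex criterion $\mathcal J(Q)+n^{1/4}\mathcal D_n(Q)$ to within $1/n$. Fix a positive, symmetric, unimodal density $\phi$ with finite $\mathcal J$, and set
$$\tilde f=(1-\rho_n)\check f+\rho_n\phi,\qquad \tilde\ell=(\tilde\lambda'/\tilde\lambda)\,1(\phi\ge\rho_n).$$

**Step 3 (variance).** Fix nested partitions of the range of $W$ that separate the values of $\Delta$, generate the Borel sets, and have $O(\log n)$ cells. On a cell with at least $n^{3/4}$ pilot subjects, let $\tilde v$ be the sample variance of $y-\Delta\tilde h$. Elsewhere put $\tilde v=1$.

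**Step 4 (cutoff).** Let $\tau'=\max_j\tilde e_j+\rho_n$, computed on the first half. If $\mathbb P_n'(\tilde c>\tau')>\rho_n$, put $\tau=\tau'$ and $\kappa=0$. Otherwise let $\tau$ be the largest $\tilde c_i$ in the second half, and put $\kappa=n\tilde\beta_1^2+\sqrt n$.

**Step 5 (weights).** On the second half, let $\Gamma_n(e)=\mathbb P_n(\tilde c\ge e)+1/n$. Let $\bar Z_n(e)$ be the mean of $Z_i$ over $\tilde c_i\ge e$, or zero if there are no such subjects. Define
$$\tilde r_i(e)=1(\tilde c_i<e)\{\tilde K(e,w_i)-\tilde{\mathsf A}\tilde K(e\wedge\tau,w_i)\},\qquad 
\omega(e)=\begin{cases}\tilde\beta_1^2\tilde f(e)/\Gamma_n(e),&e\le\tau,\\ \kappa L(e)^{-4},&e>\tau.\end{cases}$$
Solve the positive definite linear system
$$\tilde\sigma_i^2\hat b_i+\frac1n\sum_{j=1}^n\hat b_j\int\tilde r_i\tilde r_j\,\omega\,de=\tilde d_i+\tilde\beta_1\int_{-\infty}^\tau\tilde r_i\bar Z_n\tilde\ell\,d\tilde F,\qquad 1\le i\le n.\tag{8}$$
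For weights $b=(b_i)$ write $R_b=n^{-1}\sum_ib_i\tilde r_i$, and put $\hat\alpha=-\tilde\beta_1R_{\hat b}/\Gamma_n$.

**Step 6 (update).** Set
$$\hat\psi_i=\frac{\Delta_i\tilde{\dot h}_i(y_i-\tilde h_i)}{\tilde v_i}+\hat b_i(1-\Delta_i)(y_i-\tilde m_i)+\int_{-\infty}^\tau\{\hat\alpha-(Z_i-\bar Z_n)\tilde\ell\}\,d\tilde M_i,\tag{9}$$
$$\hat I_1=\mathbb P_n\hat\psi\hat\psi^\top,\qquad \hat\theta_1=\tilde\theta+\hat I_1^{-1}\mathbb P_n\hat\psi .$$
Exchange the halves to obtain $\hat\theta_2$ and $\hat I_2$. The final estimates are $\hat\theta=(\hat\theta_1+\hat\theta_2)/2$ and $\hat I=(\hat I_1+\hat I_2)/2$. Arbitrary values may be assigned if a step is undefined, an event whose probability tends to zero.

**Theorem 2.** *Under Conditions 1–5 of Web Appendix A,*
$$\sqrt N(\hat\theta-\theta)=\frac1{\sqrt N}\sum_{i=1}^NI^{-1}\psi_i+o_p(1)\ \to_d\ N(0,I^{-1}),\qquad \hat I\to_pI.$$
*Thus $\hat\theta$ is regular and semiparametrically efficient, whether the tail is hidden or visible and whether or not $\beta_1=0$.*

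Wald tests and intervals based on $\hat I^{-1}/N$ are therefore asymptotically valid. The pilot variability can be omitted because of (5). Sample splitting alone would not justify this: a weighted residual $\Psi(b,0)$ generally violates (5) when $\beta_1\ne0$.

## 3 Efficiency Gains

Let $\Sigma_\beta$ be the $\beta$ block of $I^{-1}$. Optimally weighted complete-case analysis has asymptotic variance
$$\Sigma_{cc}=\big[E\{\Delta\,\mu'(X^\top\beta)^2XX^\top/v\}\big]^{-1}.$$
The $\beta$ block of $d$ is $d_\beta=E\{(1-\Delta)\mu'(X^\top\beta)X\mid w\}$.

**Corollary.** *Under Conditions 1–5, $\Sigma_\beta\le\Sigma_{cc}$. Suppose also that the tail is visible, or that $\mu$ and $T$ are real analytic. Then $\Sigma_{cc}-\Sigma_\beta$ is positive definite if and only if no vector $q\neq0$ has $q^\top d_\beta\in\mathcal N$.*

Consider the identity link with $T(t)=-t$, as in the data analysis of [19], and a hidden tail. Then $\mathcal N$ consists of the constants. Every linear combination of $\beta$ is estimated strictly better than by complete-case analysis exactly when $E\{(1-\Delta)X\mid w\}$ has a nonsingular covariance matrix. This criterion does not restrict the ratio of the two error variances, which governed the power losses reported in [19]. At $\beta_1=0$, we have $\mathcal B=\{(b,0):Eb=0\}$, and (6) gives
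$$\Sigma_\beta^{-1}=\Sigma_{cc}^{-1}+E\Big(\frac{d_\beta d_\beta^\top}{\sigma^2}\Big)-\frac{E(d_\beta/\sigma^2)\,E(d_\beta/\sigma^2)^\top}{E(1/\sigma^2)} .$$
The last term is the information lost by not knowing the mean of the hidden tail.

## 4 Discussion

We have determined the information about $\beta$ in the two-component model and shown that all of it can be used. Compared with Theorem 2 of [19], the unbiasedness assumption is removed, the asymptotic variance is minimal and consistently estimated, and $t$ and $y$ may be unbounded.

Conditions 4 and 5 have no counterpart in [19]. For its two transformations, Condition 5 is automatic in linear regression and under $\beta_1=0$. It can fail for nonlinear links when distinct points of a discrete design share the same index. We do not cover that case, unbounded $w$, or the boundary between hidden and visible tails.

The results are pointwise asymptotic statements and require (2) to be correct. The tuning sequences were chosen for the proofs, and finite-sample performance has not been studied. Extensions to several censored variables and to longitudinal responses remain open.

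## Web Appendix A. Regularity Conditions

The letter $C$ denotes a finite constant, not known to the analyst, which may change between occurrences.

*Condition* 1. The support of $w$ is compact. The matrices $E(\Delta XX^\top)$ and $\operatorname{Var}(z\mid\Delta=1)$ are nonsingular.

*Condition* 2. The functions $\mu,T$ are $C^2$ on $\mathbb R$, $\mu'>0$, and $T$ is strictly decreasing. For a known continuous $L(e)\ge1+|e|$,
$$|T(e+\gamma^\top z)|+|K(e,w)|+|\dot K(e,w)|\le CL(e)$$
on the support of $w$, for all parameter values near the true one.

*Condition* 3. The density $f$ is absolutely continuous, $\mathcal J(F)<\infty$, $v\ge1/C$, and $E\{(y-g)^4\mid W\}\le C$.

*Condition* 4. The tail is hidden or visible.

*Condition* 5 (hidden tail only). If $\beta_1=0$, then $T$ is real analytic. If $\beta_1\ne0$, then for every signed measure $\pi$ on $[\bar c,\infty)$ with total mass zero and $\int L\,d|\pi|<\infty$,
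$$\int K\,d\pi=0\ \text{ a.s.}\quad\Longrightarrow\quad\text{every coordinate of }\int\dot K\,d\pi\text{ lies in }\mathcal N.$$

For logit or probit links with $T(t)=-t$, Condition 2 holds with $L=(1+|e|)^2$. For binary or count responses, the variance bounds in Condition 3 generally require the observed $x$ to be bounded, as it is in [19].

**Lemma 1.** *Let $T(t)=-t$ or $\exp(-t)$, and assume Conditions 1 and 2. Condition 5 holds in each of these cases:*

*(a) $\beta_1=0$, or the link is the identity;*

*(b) $T(t)=-t$, and either the link is logarithmic or $\beta_2^\top u-\beta_1\gamma^\top z$ has no atoms;*

*(c) $T(t)=\exp(-t)$, and $(\gamma^\top z,\beta_2^\top u)$ has a density.*

**Proof.** Both transformations are analytic, so assume $\beta_1\ne0$ and $\int K\,d\pi=0$. Then $\int H\,d\pi=0$ and $\int\dot H\,d\pi=\beta_1\int\dot K\,d\pi$.

In (a), $\dot K$ equals $-Z$ or $-ZK$, and its integral is zero.

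In (b), put $s=\beta_0+\beta_2^\top u-\beta_1\gamma^\top z$. The $C^1$ function $\Phi(s)=\int\mu(s-\beta_1e)\,d\pi(e)$ vanishes on the support of $s$. So does $\Phi'$, because either $\Phi'=\Phi$ or that support has no isolated points. The only remaining term in $\int\dot H\,d\pi$ is $\int e\,\partial_eK\,d\pi$, in the $\beta_1$ coordinate. It lies in $\mathcal N$ because each $\partial_eK(e,\cdot)$ with $e\ge\bar c$ does.

In (c), $\int H\,d\pi$ is a $C^1$ function of $(s_1,s_2)=(\gamma^\top z,\beta_0+\beta_2^\top u)$. Its gradient vanishes Lebesgue-a.e. on its zero set. Since $\partial_{\beta_1}H=-\partial_{s_1}H/\beta_1$, we get $\int\dot H\,d\pi=0$ a.s. ∎

We record some standard facts. Let $\mathcal W$ be the Hilbert space with squared norm $\int(4q'^2+L^4q^2)\,de$, so that $\mathcal J(F)=\|\sqrt f\|_{\mathcal W}^2$. When $\mathcal J$ is bounded, the densities are uniformly bounded and uniformly Hölder of order $1/2$. Weak convergence of their square roots in $\mathcal W$ implies convergence of the densities uniformly and in $L_1(L^2de)$.

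Since $\mathcal W$ is separable, Step 2 can be carried out measurably over a countable dense class. A suitable $\phi$ is a mixture of dilations of a smooth symmetric unimodal bump, with rapidly decreasing weights.

By Cauchy–Schwarz,
$$f(e)^2\le S(e)\int_e^\infty f'^2/f.\tag{A1}$$
The integral $\int\varphi\,dM$ has mean zero given $w$, and
$$E\Big\{\Big(\int\varphi\,dM\Big)^2\,\Big|\,w\Big\}=\int_{-\infty}^c\varphi^2dF,\quad E\Big\{\frac{f'}f(\epsilon)\,\Big|\,W\Big\}=\int\ell\,dM,\quad\int\ell^2dF=\int\frac{f'^2}f.\tag{A2}$$
For these identities see [16, 6].

## Web Appendix B. Proof of Theorem 1

**Submodels.** Let $\mathcal O=\{e<\bar c:f(e)>0\}$. Take $a\in C_c^\infty(\mathcal O)$ and $\pi\in C_c^\infty(\bar c,\infty)$ with $\int\pi\,de=0$. For a visible tail, take $\pi=0$.

A submodel is a path $P_s$, $s\downarrow0$, through the true law that lies in the model, is differentiable in quadratic mean, and has bounded conditional variances. Its coefficient is $\theta+s\vartheta$. Its error density is obtained from some $F^\circ\in\mathcal F_0$ by multiplying the hazard by $1+sa$ and then adding $s\pi$ to the density. These perturbations approximate every square-integrable score for $F$. The law of $w$ and the remaining features of the response distribution vary freely. Regularity is understood along these paths.

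Define
$$\mathbf n_{a,\pi}=\Big(\sigma^{-2}\Big\{\beta_1\int a\,r\,dF+\int K\pi\,de\Big\},\ a\Big)\in\mathcal H.$$
Its inner product with $(b,\alpha)$ is
$$\int a\{G\alpha+\beta_1E(br)\}\,dF+\int E(bK)\,\pi\,de.$$
Hence $\mathcal B$ is closed, and the $\mathbf n_{a,\pi}$ are dense in $\mathcal B^\perp$.

**Invariance.** For a visible tail, $\mathcal F_0=\{F\}$. For a hidden tail, replacing $F$ by $F^\circ\in\mathcal F_0$ leaves $m,\sigma,M$ unchanged, and also $\ell$ and $\beta_1r$ below $\bar c$. It changes $d$ by $\int\dot H\,d(F^\circ-F)$. The coordinates of this change lie in $\mathcal N$. For $\beta_1\ne0$ this is Condition 5. For $\beta_1=0$, only the $\beta_1$ coordinate changes, by $\int K\,d(F^\circ-F)$. By (5), the projection of $\mathbf d$ is unchanged, and so is $\psi$.

**Scores.** Along a submodel, $(g_s-g)/s$ converges in $L_2(P)$ to
$$g_1=\Delta\vartheta^\top\dot h+\frac{1-\Delta}{S(c)}\Big\{\vartheta^\top d+\beta_1\int a\,r\,dF+\beta_1\int K\pi\,de\Big\},$$
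with $d$ evaluated at $F^\circ$. The term in $a$ follows by differentiating $m=H(c,w)+\int_c^\infty\partial_eH\,S(e)/S(c)\,de$ and applying Fubini's theorem.

Domination follows from Condition 2, except for censored subjects with a visible tail. In that case $m_s$ is bounded, and $\sqrt S$ is Lipschitz by (A1). If $\sqrt{S(c)}$ exceeds a large multiple of $s$, the censoring probabilities along the path are comparable, and (4) and (A1) give $\sqrt{S(c)}\,|m_s-m|\le Cs$. Otherwise this bound follows from boundedness of $m_s$ and $m$.

The score of $W$ given $w$ is $\int(a-\vartheta^\top Z\ell)\,dM$. Differentiating the mean restriction shows that the full score $\xi$ satisfies $E\{\xi(y-g)\mid W\}=g_1$. Therefore
$$\xi=\vartheta^\top\dot l+\Psi(\mathbf n_{a,\beta_1\pi})+\xi_0,\qquad \dot l=\frac{\Delta\dot h(y-h)}v-\int(Z-\bar Z)\ell\,dM+\Psi(\mathbf d).\tag{B1}$$
Here $E(\xi_0\mid W)$ depends only on $w$, and $E\{\xi_0(y-g)\mid W\}=0$. The last two terms of $\xi$ are orthogonal to $\psi$, so
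$$E(\psi\dot l^\top)=I,\qquad E(\psi\xi)=I\vartheta.\tag{B2}$$

Whenever the perturbed error density is admissible, there is a submodel with $\xi_0=0$. To construct it, keep $P_w$ fixed and put $D_s=g_s-g$, $\varepsilon=y-g$ and $\varepsilon_s=\varepsilon1(\varepsilon^2|D_s|\le1)$. Where $|D_s|\le\eta$, multiply the conditional law of $y$ by
$$1+D_s\,\frac{\varepsilon_s-E(\varepsilon_s\mid W)}{E(\varepsilon\varepsilon_s\mid W)}.$$
For a small fixed $\eta$, Condition 3 puts this factor in $[1/2,3/2]$. It produces the mean $g_s$, and its derivative in $L_2(P)$ is $g_1\varepsilon/v$. The remaining values of $W$ have probability $o(s^2)$. There, use any law with mean $g_s$ and bounded variance.

**A convex cone of scores.** For a hidden tail, fix a smooth density $p_0$ with compact support in $(\bar c,\infty)\cap\{f>0\}$. Consider $\pi=p-p_0\int p$, where $p$ is a finite sum of squares of functions in $C_c^\infty(\bar c,\infty)$. These perturbations are admissible at $F$. They form a convex cone that spans all the functions $\pi$.

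If $\beta_1\ne0$ or the tail is visible, use $F^\circ=F$, these $\pi$, and $\xi_0=0$. The scores form a convex cone whose span contains $\dot l$ and all $\Psi(\mathbf n_{a,\pi})$.

If $\beta_1=0$ and the tail is hidden, let $F^\circ$ range over $\mathcal F_0$ and require the $\beta_1$ coordinate of $\vartheta$ to be nonnegative. Only that coordinate of $\dot l$ depends on $F^\circ$, and it does so affinely. Hence the scores again form a convex cone. Comparing the densities $f$ and $f+s\pi$ shows that its span contains $\Psi(\mathbf n_{0,\pi})$, as well as $\dot l$ and $\Psi(\mathbf n_{a,0})$.

In each case the coordinates of $\psi$ lie in the closed span of the cone.

**Nonsingularity.** The first term of (6) has a positive definite $\beta$ block, by Conditions 1–3. The second has $\gamma$ block
$$\int\ell^2\operatorname{Var}(z\mid c\ge e)\,G\,dF.$$
Let $e_0\ge-\infty$ be the lower endpoint of $F$. By Condition 1, the conditional variance is positive definite on some interval $(e_0,e_1)$ with $S(e_1)>0$. If $\ell$ vanished $F$-a.e. there, $\lambda$ would be constant. It would then be zero, since $f(e_0+)=0$, contradicting the definition of $e_0$. Thus $I$ is positive definite.

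By (B2), $I^{-1}\psi$ is a gradient for $\theta$, and it lies in the closed span of a convex cone of scores. Under exactly these hypotheses, the convolution theorem [18, Theorem 25.20] states that every regular limit law has the factor $N(0,I^{-1})$. ∎

## Web Appendix C. Proof of Theorem 2

### Web Appendix C.1. Pilot Estimates

Write $\{\phi\ge\rho_n\}=[-k_n,k_n]$, where $k_n\to\infty$.

**Lemma 2.** *For each $\varepsilon>0$ there are events $E_n$, determined by the first half, with $\liminf P(E_n)\ge1-\varepsilon$ and the following property. Any infinite sequence of outcomes taken from these events has a subsequence along which, for a suitable choice of $F$ within $\mathcal F_0$ and some $C,\eta_0>0$:*

*(i) $|\tilde\theta-\theta|\le Cn^{-1/2}$, $1/C\le\tilde v\le C$, and $E|\tilde v-v|\to0$;*

*(ii) $\tilde f^{1/2}\to f^{1/2}$ in $\mathcal W$;*

*(iii) for $-k_n\le e\le\bar c+\eta_0$ and $|s|\le n^{-1/3}$,*
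$$f(e+s)\le C\tilde f(e),\quad S(e+s)\le C\tilde S(e),\quad\tilde S(e)\ge\rho_n/C,\quad\tilde{\mathsf A}L(e)\le C;$$

*(iv) for a hidden tail, $\kappa>0$; for a visible tail, $\kappa=0$, $S(\tau)\le C/n$, and $\tau$ tends to the upper endpoint of $F$.*

**Proof.** *Coefficients.* The expression in braces in the second equation of (7) is a continuous nonincreasing function of $\gamma^\top(z_j-z_k)$. At the true value it equals
$$\min(\epsilon_j,c_j,c_k)-\min(\epsilon_k,c_j,c_k),$$
which has mean zero given $w_j,w_k$. Its slope is $-1$ near the true value on the event $\epsilon_j\vee\epsilon_k<c_j\wedge c_k-\eta$. For small $\eta$, the expectation of $(z_j-z_k)(z_j-z_k)^\top$ over this event is nonsingular, by Condition 1.

Thus both averaged estimating functions in (7) are gradients of concave functions. With probability tending to one, these are uniformly strongly concave on a fixed ball around the truth; for the first, it suffices to use subjects with bounded $X$. Both gradients are $O_p(n^{-1/2})$ at the truth. Hence roots exist with probability tending to one, and $\tilde\theta-\theta=O_p(n^{-1/2})$.

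*Variance.* For $k=0,1,2$, Chebyshev's inequality summed over the cells $A$, together with Condition 2, gives
$$\max_A\big|\mathbb P_n'1_A(y-\Delta\tilde h)^k-E1_A(y-\Delta h)^k\big|=O_p(n^{-1/2}).$$
Uniformly over retained cells, therefore,
$$\tilde v=E(v\mid A)+\operatorname{Var}\{(1-\Delta)m\mid A\}+o_p(1).$$
The other cells have total probability $o_p(1)$. Since $m$ is bounded, $\tilde v$ is bounded above and away from zero with probability tending to one. Martingale convergence gives $E|\tilde v-v|\to_p0$.

*Cutoff.* For a hidden tail, with probability tending to one, $\tilde c_j>\tau'$ implies that $c_j$ exceeds $c_k$ for every censored pilot subject $k$. Order the subjects by decreasing $c$. Each is censored with conditional probability at least $S(\bar c)>0$, so the number of such $j$ is $O_p(1)$. Hence $P(\kappa>0)\to1$.

For a visible tail with endpoint $e_F<\bar c$, with probability tending to one,
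$$\max\{\epsilon_j:c_j>e_F\}\le\tau'\le e_F+2\rho_n.$$
It follows that $S(\tau')=O_p(1/n)$, $\tau'\to_pe_F$, and $P(\kappa=0)\to1$.

*Error distribution.* For each $F^\circ\in\mathcal F_0$ we have $\mathcal D_n(F^\circ)=O_p(n^{-1/2})$. Indeed, the summands are centered at the true $\theta$, the indicators form VC classes in $(e,\gamma)$, and the exponentials are Lipschitz in $\zeta$. Substituting $\tilde\theta$ changes the mean of the first summand, and the value of the second, by $O(|\tilde\theta-\theta|)$. With $\mathcal J_0=\inf_{\mathcal F_0}\mathcal J$, it follows that
$$\mathcal J(\check F)+n^{1/4}\mathcal D_n(\check F)\le\mathcal J_0+o_p(1).$$
In particular,
$$\sup_e\mathbb P_n'(\tilde c>e)\,|\check F-F|(e)+\sup_{|\zeta|\le1}\Big|\mathbb P_n'\exp(\zeta^\top w)\int\tilde H\,d(\check F-F)\Big|=O_p(n^{-1/4}).\tag{C1}$$

Choose $E_n$ so that the stochastic bounds just obtained hold with fixed constants and deterministic null sequences. Include weak convergence of the pilot empirical law of $w$ to $P_w$. This gives (i) and (iv).

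Along outcomes in $E_n$, convexity gives $\limsup\mathcal J(\tilde F)\le\mathcal J_0$. Extract a weak limit of $\tilde f^{1/2}$ in $\mathcal W$. It is the root density of some $F^\circ$. By (C1), $F^\circ=F$ below $\bar c$, and
$$E\Big\{\exp(\zeta^\top w)\int H\,d(F^\circ-F)\Big\}=0\qquad(|\zeta|\le1).$$
Uniqueness of Laplace transforms gives $F^\circ\in\mathcal F_0$. Hence $\mathcal J(F^\circ)\ge\limsup\mathcal J(\tilde F)$, which makes the weak convergence strong. Renaming $F^\circ$ as $F$ proves (ii).

For a hidden tail, choose $\eta_0$ so that $f$ is bounded away from zero on $[\bar c-2\eta_0,\bar c+2\eta_0]$. By (C1), $|\check F-F|\le Cn^{-1/4}$ below $\bar c-\eta_0$. For a visible tail, this bound holds below $c_0$, and hence everywhere by monotonicity. Averaging the densities over $[e-n^{-1/6},e]$ and using the Hölder bound gives $|\check f-f|\le Cn^{-1/12}$ on the same ranges.

On the range in (iii), $\tilde f\ge\check f/2+\rho_n^2$ and $\tilde S\ge\check S/2+\rho_n/C$. These bounds prove the first three inequalities, with uniform convergence covering $|e-\bar c|\le\eta_0$ for a hidden tail. The fourth is immediate wherever $\tilde S$ is bounded away from zero. On the remaining compact range, which occurs only for a visible tail, it follows from
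$$\int_{\bar c}^\infty L\,d\tilde F\le C\{\check S(\bar c)^{1/2}+\rho_n\}\le C\rho_n.\qquad\blacksquare$$

### Web Appendix C.2. Convergence of the Weights

Fix a deterministic sequence of pilot values satisfying Lemma 2. The choice of $F$ made there preserves Conditions 1–5 and, by Theorem 1, preserves $\psi$. Probabilities now refer to the second half.

For a hidden tail, $\tau\to_p\bar c$. By (iii), the $\tilde r_i$ are uniformly bounded below $\bar c+\eta_0$ and satisfy $|\tilde r_i|\le CL$ everywhere. They vanish to the left of a fixed point. Also $n\Gamma_n\ge1$, and $n\Gamma_n(e)\to_p\infty$ for $e<\bar c$. Therefore
$$\int_{-\infty}^\tau\frac{d\tilde F}{n\Gamma_n}\to_p0.\tag{C2}$$

Work in $\mathbb R^n\times L_2(\mathbb R)\times L_2(\mathbb R)$, with squared norm $\mathbb P_nb^2$ on the first factor. Define
$$\Xi_nb=\Big(\tilde\sigma b,\ -\tilde\beta_1R_b(\tilde f/\Gamma_n)^{1/2}1_{e\le\tau},\ \kappa^{1/2}R_bL^{-2}1_{e>\tau}\Big),$$
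$$\mathbf d_n=\Big(\tilde d/\tilde\sigma,\ -\bar Z_n\tilde\ell(\Gamma_n\tilde f)^{1/2}1_{e\le\tau},\ 0\Big),\qquad \iota(b,\alpha)=\Big(\{(\sigma b)(w_i)\}_i,\ \alpha(Gf)^{1/2},\ 0\Big).$$
Let $\Pi_n$ be the projection onto the range of $\Xi_n$. The equations (8) are the normal equations for $\Xi_n\hat b=\Pi_n\mathbf d_n$.

**Lemma 3.** $\|\Xi_n\hat b-\iota(b_*,\alpha_*)\|\to_p0$.

**Proof.** It suffices to prove three statements:

(a) $\|\mathbf d_n-\iota\mathbf d\|\to_p0$;

(b) $\|\Pi_n\iota\mathbf x\|\to_p0$ for $\mathbf x\in\mathcal B^\perp$;

(c) $\|(1-\Pi_n)\iota\mathbf x\|\to_p0$ for $\mathbf x\in\mathcal B$.

Since $\|\iota\mathbf x\|\to_p\|\mathbf x\|$, dense subsets suffice in (b) and (c).

*Proof of (a).* By (A1) and (iii),
$$|\tilde d/\tilde\sigma|^2\le C\int_{\tilde c}^\infty(L^2\tilde f+\tilde f'^2/\tilde f)\,de.\tag{C3}$$
By (ii), this is bounded and tends to zero where $S(c)=0$. Where $S(c)>0$, $\tilde d/\tilde\sigma\to d/\sigma$ in $P_w$-measure. Bounded convergence handles the first coordinate.

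Next, $\tilde\ell\tilde f^{1/2}\to\ell f^{1/2}$ in $L_2$ on compact subsets of $\{f>0\}$. By (A2) and (ii), $\limsup\int\tilde\ell^2d\tilde F\le\int\ell^2dF$. The convergence therefore holds in $L_2(\mathbb R)$. The factors $\Gamma_n^{1/2}1_{e\le\tau}$ and $\bar Z_n\Gamma_n^{1/2}1_{e\le\tau}$ are bounded. They converge in probability to $G^{1/2}$ and $\bar ZG^{1/2}$ at $F$-a.e. point. This proves (a).

*Proof of (b).* With probability tending to one, $a$ is supported below $\tau$ and $\pi$ above it. On that event, direct multiplication shows that
$$\Big(\tilde\sigma_i^{-1}\Big\{\tilde\beta_1\int a\tilde r_i\,d\tilde F+\int\tilde r_i\pi\,de\Big\},\ a(\Gamma_n\tilde f)^{1/2},\ -\kappa^{-1/2}\pi L^2\Big)$$
is orthogonal to every $\Xi_nb$. For a visible tail the last coordinate is read as zero. For a hidden tail, $\kappa\to\infty$ and $\int\tilde r_i\pi=\int\tilde K(\cdot,w_i)\pi$. Since $S$ is bounded away from zero up to the right end of the support of $a$, bounded convergence shows that the displayed vector differs from $\iota\mathbf n_{a,\pi}$ by $o_p(1)$. This proves (b).

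*Proof of (c), away from $\bar c$.* Let $(b,\alpha)\in\mathcal B$. We may assume $b\in L_2(P_w)$. This is automatic for a hidden tail. For a visible tail, $G$ is bounded away from zero on $\mathcal O$, and $\int\{E(br)\}^2dF\le CE\{b^2S(c)\}$. Thus (5) defines a bounded map $b\mapsto\alpha$, and pairs with bounded $b$ are dense in $\mathcal B$.

Apply $\Xi_n$ to the values $b(w_i)$. By dominated convergence, the first coordinate of $\Xi_nb-\iota(b,\alpha)$ is $o_p(1)$. So is the second, restricted to $(-\infty,\bar c-\eta]$, for every $\eta>0$. This proves (c) for a visible tail.

For a hidden tail, put
$$B(e)=E\{bK(e,w)\}-E\{bK(\bar c,w)\},\qquad V_n(e)=\sqrt n\big[\mathbb P_nb\tilde K(e,\cdot)-E\{bK(e,w)\}\big].$$
The function $B$ is locally Lipschitz and vanishes on $[\bar c,\infty)$, by (5). Also $EV_n(e)^2\le CL(e)^2$. We have
$$R_b(e)=B(e)-\tilde{\mathsf A}B(e\wedge\tau)+n^{-1/2}\{V_n(e)-\tilde{\mathsf A}V_n(e\wedge\tau)\}-\varrho_n(e),\tag{C4}$$
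where $\varrho_n(e)=\mathbb P_n\{b1(\tilde c\ge e)(\tilde K-\tilde{\mathsf A}\tilde K)(e,\cdot)\}$. This last term vanishes above $\tau$, and $\varrho_n^2\le C\Gamma_n\mathbb P_nb^2$ near $\bar c$. Moreover,
$$\sup_e|\tilde{\mathsf A}V_n(e\wedge\tau)|\le C\int|V_n|\,d\tilde F=O_p(1).$$

If $\beta_1=0$, then $\alpha=0$ and $B$ is analytic, so $B\equiv0$. The second coordinate of $\Xi_nb$ is $o_p(1)$ by (C2) and $\tilde\beta_1^2\le C/n$. By (C4), the third has squared norm $O_p(\kappa/n)=o_p(1)$. This proves (c) at $\beta_1=0$. From now on $\beta_1\ne0$, so that $\kappa/n\to\beta_1^2$.

*Proof of (c), near $\bar c$.* As $e\uparrow\bar c$, Cauchy–Schwarz gives $E(br)=B-\mathsf AB+O(G^{1/2})$. Since $f(\bar c)>0$ and $\int\alpha^2G\,dF<\infty$, (5) shows that $(B-\mathsf AB)^2/G$ is integrable on $(\bar c-\eta_0,\bar c)$. Now $(\mathsf AB)'=-\lambda(B-\mathsf AB)$ and $\mathsf AB(\bar c)=0$. As $G$ is nonincreasing, Cauchy–Schwarz gives $|\mathsf AB|\le CG^{1/2}$ there. Thus $B^2/G$ is integrable on that interval.

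Let $\chi_n(\eta)=\int_{\bar c-\eta}^{\bar c}B^2/\Gamma_n\,de$, and choose $s_n=Cn^{-1/2}\ge\sup|\tilde c-c|$. Then
$$B(e)^2\le2B(e+s_n)^2+C/n,\qquad E\{1/\Gamma_n(e)\}\le\min\{n,\ 1/G(e+s_n)\}.$$
The second bound uses $E\{1+\operatorname{Bin}(n,p)\}^{-1}\le1/\{(n+1)p\}$. Consequently,
$$E\chi_n(\eta)\le2\int_{\bar c-\eta}^{\bar c}B^2/G\,de+C\eta,\tag{C5}$$
which tends to zero with $\eta$, uniformly in $n$.

When $e\wedge\tau\ge\bar c-\eta$, monotonicity of $\Gamma_n$ gives $|\tilde{\mathsf A}B(e\wedge\tau)|^2\le C\Gamma_n(e)\chi_n(\eta)$. Since $\Gamma_n=1/n$ above $\tau$, it follows that $\sqrt n\,\tilde{\mathsf A}B(\tau)\to_p0$. It also follows from (C4) that
$$\int_{|e-\bar c|\le\eta}\frac{R_b^2}{\Gamma_n}\,de\le C\chi_n(\eta)+C\int_{|e-\bar c|\le\eta}V_n^2\,de+\eta\,O_p(1),\tag{C6}$$
where the $O_p(1)$ term does not depend on $\eta$. Up to a constant, the left side bounds the squared norms of the last two coordinates of $\Xi_nb$ on this interval. It vanishes in probability as $n\to\infty$ and then $\eta\downarrow0$. Hence the entire second coordinate of $\Xi_nb-\iota(b,\alpha)$ is $o_p(1)$.

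*Proof of (c), beyond $\bar c$.* Let $\mathcal L=L_2((\bar c,\infty),L^{-4}de)$. Put $K^0=K-\mathsf AK(\bar c,w)$ and $\dot K^0=\dot K-\mathsf A\dot K(\bar c,w)$, and define
$$Y_n=\sqrt n(\mathbb P_n-P)(bK^0)+E(b\dot K^0)^\top\sqrt n(\tilde\theta-\theta).$$
The sequence $Y_n$ is tight in $\mathcal L$, by the Hilbert space central limit theorem.

By (ii), $\tilde f1_{e>\tau}/\tilde S(\tau)$ converges in probability to $f1_{e>\bar c}/S(\bar c)$ in $L_2(L^4de)$. Hence $\tilde{\mathsf A}V_n(\tau)-\mathsf AV_n(\bar c)\to_p0$. Expand $\tilde K$ to first order, with domination from Condition 2. Then (C4) and (C6) show that the third coordinate of $\Xi_nb$ is
$$|\beta_1|Y_nL^{-2}1_{e>\bar c}+o_p(1).$$

We remove this term by a small change of the weights. Let $\mathcal M$ be the closure in $\mathcal L$ of $\{E(kK^0):k\in L_2(P_w)\}$. For $\zeta\perp\mathcal M$, consider the signed measure on $(\bar c,\infty)$ given by
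$$d\pi=\zeta L^{-4}de-\Big(\int\zeta L^{-4}de\Big)\frac{dF}{S(\bar c)}.$$
It has mass zero, $\int L\,d|\pi|<\infty$, and $\int K\,d\pi=0$ a.s. Condition 5 and (5) give $E(b\int\dot K\,d\pi)=0$. Thus $\langle\zeta,Y_n\rangle=0$ a.s. By separability, $Y_n\in\mathcal M$ a.s.

Given $\varepsilon>0$, tightness now yields finitely many fixed $k_j\in L_2(P_w)$ such that, with probability at least $1-\varepsilon$, some $E(k_jK^0)$ is within $\varepsilon$ of $Y_n$. For each fixed $k$, (C2) and the law of large numbers give
$$\Xi_n(n^{-1/2}k)=\big(0,\ 0,\ |\beta_1|E(kK^0)L^{-2}1_{e>\bar c}\big)+o_p(1).$$
On that event, some $\Xi_n(b-n^{-1/2}k_j)$ is within $C\varepsilon+o_p(1)$ of $\iota(b,\alpha)$. This proves (c). ∎

### Web Appendix C.3. Asymptotic Normality

Let $E_w$ denote expectation given all the $w_i$ in the second half. The weights and $\tau$ are fixed under this conditioning, so the $\hat\psi_i$ are conditionally independent. We prove
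$$\mathbb P_nE_w|\hat\psi-\psi|^2\to_p0,\qquad \mathbb P_nE_w\hat\psi=-I(\tilde\theta-\theta)+o_p(n^{-1/2}),\tag{C7}$$
by treating the three terms of (9) in turn.

**Complete cases.** By (i), Condition 2 and $EL(\epsilon)^4<\infty$, the first term converges in $L_2(P)$ to its counterpart in (6). The mean value theorem and dominated convergence show that its averaged conditional mean is
$$-E(\Delta\dot h\dot h^\top/v)(\tilde\theta-\theta)+o_p(n^{-1/2}).\tag{C8}$$

**Censored responses.** The ratio $\sigma/\tilde\sigma$ is bounded and tends to one in measure on $\{\sigma>0\}$. Lemma 3 therefore gives $\mathbb P_n\sigma^2|\hat b-b_*|^2\to_p0$. Also $\tilde m\to m$ boundedly on that set. This proves the first assertion of (C7) for the second term.

For a parameter value $\theta^\circ$, with corresponding $c^\circ$ and $H^\circ$, put
$$U_i(\theta^\circ)=\int_{c_i^\circ}^\infty\{H^\circ(e,w_i)-\tilde m_i\}\,dF(e).$$
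The conditional mean of the second term is $\hat b_iU_i(\theta)$. The gradient of $U_i$ has the form of $d$ in (4), with $\tilde m_i$ in place of $m$. By (iii) and the argument for (C3), $\dot U/\tilde\sigma$ is bounded and converges in measure to $d/\sigma$, uniformly on the segment from $\theta$ to $\tilde\theta$. Hence
$$\mathbb P_n\hat b\,U(\theta)=\mathbb P_n\hat b\,U(\tilde\theta)-E(b_*d^\top)(\tilde\theta-\theta)+o_p(n^{-1/2}).\tag{C9}$$

**Martingale term.** Write its integrand as $\hat\varphi=\hat a_0+\hat a_1Z$, where
$$\hat a_0=(\hat\alpha+\bar Z_n\tilde\ell)1_{e\le\tau},\qquad \hat a_1=-\tilde\ell1_{e\le\tau}.$$
The limiting integrand is $\varphi=a_0+a_1Z$, with $a_0=\alpha_*+\bar Z\ell$ and $a_1=-\ell$. Lemma 3 and the proof of its part (a) give $\hat a_j(\Gamma_n\tilde f)^{1/2}\to_pa_j(Gf)^{1/2}$ in $L_2$.

Approximate each $a_j$ to within $\varepsilon$ in $L_2(G\,dF)$ by a function in $C_c^\infty(\mathcal O)$, and call the resulting integrand $\varphi^\varepsilon$. Put $\xi_i=\int(\hat\varphi-\varphi^\varepsilon)\,d\tilde M_i$. Under the auxiliary law $(\tilde\gamma,\tilde F)$, (A2) bounds the averaged second moment of $\xi_i$ by $C\varepsilon^2+o_p(1)$. For large $n$, $\xi_i=0$ when $\tilde e_i<-k_n$. By (iii), the same bound holds under $(\gamma,F)$ and $(\tilde\gamma,F)$.

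These last two laws are within Hellinger distance $Cn^{-1/2}$, because the Fisher information is finite. By Cauchy–Schwarz, the averaged means of $\xi_i$ under them differ by at most $\{C\varepsilon+o_p(1)\}n^{-1/2}$.

The remaining integral $\int\varphi^\varepsilon d\tilde M$ is bounded and converges uniformly in $W$ to $\int\varphi^\varepsilon dM$. Translation of $f$ is differentiable in $L_1$. By (A2), the mean of this integral under $(\gamma,F)$ minus its mean under $(\tilde\gamma,F)$ is therefore
$$E\Big(\int\varphi^\varepsilon dM\int\ell\,dM\,\Big|\,w\Big)Z^\top(\tilde\theta-\theta)+o(n^{-1/2}),$$
uniformly in $w$.

Under $(\tilde\gamma,F)$, the conditional mean of $\int\hat\varphi\,d\tilde M_i$ is $\int_{-\infty}^{\tilde c_i}\hat\varphi\,d\varpi$, where $d\varpi=(f-S\tilde\lambda)\,de$. The terms $Z_i-\bar Z_n$ cancel exactly on averaging. Letting $\varepsilon\downarrow0$ proves the first assertion of (C7), and shows that the true averaged conditional mean of this term is
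$$\int_{-\infty}^\tau\Big(\Gamma_n-\frac1n\Big)\hat\alpha\,d\varpi+E\Big(\int\varphi\,dM\int\ell\,dM\;Z^\top\Big)(\tilde\theta-\theta)+o_p(n^{-1/2}).\tag{C10}$$

**Cancellation of the nuisance bias.** The linear terms in (C8)–(C10) add up to $-E(\psi\dot l^\top)(\tilde\theta-\theta)$, which is $-I(\tilde\theta-\theta)$ by (B2). It remains to bound the sum of the first terms on the right of (C9) and in (C10).

Define
$$J_i(e)=\int_e^\infty\{\tilde K(s,w_i)-\tilde{\mathsf A}\tilde K(e,w_i)\}\,dF(s).$$
Then $U_i(\tilde\theta)=\tilde\beta_1J_i(\tilde c_i)$. Differentiation gives $J_i'=-(\tilde K-\tilde{\mathsf A}\tilde K)(f-S\tilde\lambda)$, so
$$J_i(\tilde c_i)=\int_{-\infty}^\tau\tilde r_i\,d\varpi+J_i(\tau\vee\tilde c_i).$$
Since $\Gamma_n\hat\alpha=-\tilde\beta_1R_{\hat b}$, the sum in question is exactly
$$-\frac1n\int_{-\infty}^\tau\hat\alpha\,d\varpi+\frac{\tilde\beta_1}n\sum_{i=1}^n\hat b_iJ_i(\tau\vee\tilde c_i).\tag{C11}$$

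By (iii), $|d\varpi|\le C\,d\tilde F$ where $\hat\alpha\neq0$ and $e\le\tau$. The first term of (C11) is thus at most
$$\frac C{\sqrt n}\Big(\int_{-\infty}^\tau|\hat\alpha|^2\Gamma_n\,d\tilde F\Big)^{1/2}\Big(\int_{-\infty}^\tau\frac{d\tilde F}{n\Gamma_n}\Big)^{1/2}=o_p(n^{-1/2}),$$
by Lemma 3 and (C2).

For a hidden tail, the second term is $\tilde\beta_1\int_\tau^\infty R_{\hat b}\,dF$. Its norm is at most
$$\frac{|\tilde\beta_1|}{\sqrt\kappa}\Big(\kappa\int_\tau^\infty|R_{\hat b}|^2L^{-4}de\Big)^{1/2}\Big(\int f^2L^4de\Big)^{1/2}.$$
The first factor is at most $n^{-1/2}$, the second is $o_p(1)$ by Lemma 3, and the third is finite.

For a visible tail, $|J_i(\tau\vee\tilde c_i)|\le CS(\tau)\le C/n$ and $\mathbb P_n|\hat b|^2=O_p(1/\rho_n)$. The second term is again $o_p(n^{-1/2})$. This proves (C7).

**Conclusion.** Since $E(\psi\mid w)=0$, (C7) and the conditional Chebyshev and Markov inequalities yield
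$$\mathbb P_n\hat\psi=\mathbb P_n\psi-I(\tilde\theta-\theta)+o_p(n^{-1/2}),\qquad\hat I_1\to_pI.$$
Therefore $\hat\theta_1-\theta=I^{-1}\mathbb P_n\psi+o_p(n^{-1/2})$.

These conclusions also hold for the random pilot. Otherwise, for small enough $\varepsilon$, the conditional failure probabilities would stay bounded away from zero along some sequence of outcomes in $E_n$. The subsequence supplied by Lemma 2 would contradict what has just been proved.

Exchanging the halves and averaging gives the expansion in Theorem 2 and $\hat I\to_pI$. Normality follows from the central limit theorem. Regularity follows from (B2) and Le Cam's third lemma. ∎

## Web Appendix D. Proof of the Corollary

For any $q$, the form $q^\top\Sigma_\beta^{-1}q$ is the minimum of $\vartheta^\top I\vartheta$ over vectors $\vartheta$ with $\beta$ block $q$. The first term of (6) contributes $q^\top\Sigma_{cc}^{-1}q$, and the other two contribute nonnegative amounts. Hence $\Sigma_\beta\le\Sigma_{cc}$.

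The second term has a positive definite $\gamma$ block. Equality of the two forms at $q$ therefore holds exactly when $E(b\,q^\top d_\beta)=0$ for every $(b,\alpha)\in\mathcal B$.

For a visible tail, every bounded $b$ occurs in $\mathcal B$, so the condition is $q^\top d_\beta=0$.

For a hidden tail with analytic $\mu$ and $T$, take any $b\in L_2(P_w)$ orthogonal to $\mathcal N$. The analytic function $E\{bK(e,w)\}$ is constant on a half-line, and hence everywhere. Consequently,
$$E(br)=-E\{b1(c\ge e)(K-\mathsf AK)\}=O(G^{1/2})$$
on the range of $c$, and $E(br)=0$ below that range. The $\alpha$ defined by (5) thus belongs to $L_2(G\,dF)$. Every such $b$ therefore occurs in $\mathcal B$, and the condition is $q^\top d_\beta\in\mathcal N$. ∎

## References

1. Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291, 2022.
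2. Chamberlain, G. Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34, 305–334, 1987.
3. Chen, L.-W. et al. Semiparametric analysis of a generalized linear model with multiple covariates subject to detection limits. *Stat. Med.* 41, 2022.
4. Chernozhukov, V. et al. Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68, 2018.
5. Cosslett, S. R. Efficient semiparametric estimation of censored and truncated regressions via a smoothed self-consistency equation. *Econometrica* 72, 1277–1293, 2004.
6. Efron, B. and Johnstone, I. M. Fisher's information in terms of the hazard rate. *Ann. Statist.* 18, 38–62, 1990.
7. Han, K., Ma, Y., Marder, K. and Garcia, T. P. SPYCE: A doubly robust estimator for trials targeting early Huntington disease under outcome-dependent censoring. arXiv:2607.18501, 2026.
8. Hirshberg, D. A. and Wager, S. Augmented minimax linear estimation. *Ann. Statist.* 49, 3206–3227, 2021.
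9. Honoré, B. E. and Powell, J. L. Pairwise difference estimators of censored and truncated regression models. *J. Econometrics* 64, 241–278, 1994.
10. Huber, P. J. Fisher information and spline interpolation. *Ann. Statist.* 2, 1029–1033, 1974.
11. Kong, S. and Nan, B. Semiparametric approach to regression with a covariate subject to a detection limit. *Biometrika* 103, 161–174, 2016.
12. Klaassen, C. A. J. Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* 15, 1548–1562, 1987.
13. Lee, S., Richardson, B. D., Ma, Y., Marder, K. S. and Garcia, T. P. Robust and efficient estimation in the presence of a randomly censored covariate. arXiv:2409.07795, 2024.
14. May, R. C., Ibrahim, J. G. and Chu, H. Maximum likelihood estimation in generalized linear models with multiple covariates subject to detection limits. *Stat. Med.* 30, 2551–2561, 2011.
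15. Rigobon, R. and Stoker, T. M. Estimation with censored regressors: Basic issues. *Internat. Econom. Rev.* 48, 1441–1467, 2007.
16. Ritov, Y. and Wellner, J. A. Censoring, martingales, and the Cox model. *Contemp. Math.* 80, 191–219, 1988.
17. Schick, A. On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* 14, 1139–1151, 1986.
18. van der Vaart, A. W. *Asymptotic Statistics.* Cambridge University Press, 1998.
19. Zhang, J., Shao, L., Yang, K. et al. Semiparametric regression models for explanatory variables with missing data due to detection limit. arXiv:2507.09468, 2025.
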